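# Deconvolution from an interior gap under an unknown, possibly asymmetric, bell-shaped error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a distribution from one sample contaminated by an independent additive error of unknown law. The target vanishes on a known interval and has mass on both sides of it. The error is bell-shaped, but need not be symmetric or have moments. We prove that both laws are identified up to a shift, provided that the phase derivatives of the candidate errors differ at high frequencies by less than the length of the interval. This threshold is sharp. A minimum distance estimator is consistent under a uniform version of the condition and a centring convention. On a class with ordinary smooth errors and bounded first moments, the minimax rate in a weighted distance between characteristic functions is $1/\log\log n$, up to a factor $\log\log\log n$.

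*Key words:* deconvolution, unknown error distribution, bell-shaped distribution, identification, minimum distance estimator
*2020 MSC:* Primary 62G05, secondary 62G20, 60E10

## 1. Introduction

Let $Y=X+\varepsilon$ with $X$ and $\varepsilon$ independent. Classical deconvolution recovers the law of $X$ from a sample of $Y$ when the law of $\varepsilon$ is given (Fan (1991)). When it is not, one usually asks for more data, such as a sample of errors (Neumann (1997)) or repeated measurements (Li and Vuong (1998); Neumann (2007)).

A single sample can suffice if the error is known up to a parameter. Butucea and Matias (2005) estimate its scale, and Butucea, Matias, and Pouet (2008) its index of stability, under lower bounds on the characteristic function of $X$. Schwarz and Van Bellegem (2010) found a qualitative condition instead: the variance of a normal error is identified as soon as $X$ avoids a set of positive Lebesgue measure. Kneip, Simar, and Van Keilegom (2015) use a support restriction of this kind in frontier estimation. Nonparametric errors have been treated under symmetry, with further conditions on $X$ (Delaigle and Hall (2016); Florens, Simar, and Van Keilegom (2020)). They have also been treated for multivariate data whose noise has independent components (Gassiat, Le Corff, and Lehéricy (2022)).

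We show that one interior gap in the support of $X$ can determine the whole error distribution, without symmetry. We assume that the error is *bell-shaped*. This infinite-dimensional class contains the normal, Laplace, logistic, Student, stable, gamma and lognormal laws. What matters about the asymmetry of the error is its *delay*, the derivative of its phase. Two decompositions with a common interior gap agree up to a shift if their delays differ asymptotically by less than the length of the gap. This can fail at equality. The delay converges for every bell-shaped law that is symmetric, one-sided or ordinary smooth. If such errors are centred at this limit, it is enough to know one point of an interior gap, however short. No density, moment or tail condition on $X$ is needed.

The result is related to the antilocality of nonlocal operators (Segal and Goodman (1965); García-Ferrero and Rüland (2020); Berger and Schilling (2026)). Here the multiplier is a quotient of two unknown characteristic functions, and it may grow faster than any exponential. We borrow three classical devices: the splitting of a measure at its gap, as in the gap theorems of Levinson and Beurling (see Koosis (1988)), Borel's elimination of an exponential by differentiation, and the comparison argument behind Carlson's theorem. The main work is to show that the gap itself controls the growth of the multiplier.

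Section 2 proves identification, and Section 3 treats consistency and the minimax rate. Two lemmas from complex analysis are proved in the appendix.

## 2. Identification

We write $\varphi_P$ for the characteristic function of a law $P$. The model is
$$P^Y=P*Q,\tag{1}$$
where $P$ is the law of $X$ and $Q$ that of $\varepsilon$.

A smooth density is bell-shaped if its $k$th derivative changes sign exactly $k$ times for every $k$. We call a law $Q$ *bell-shaped* if its convolution with each nondegenerate normal law has such a density. These are the weakly bell-shaped laws of Kwaśnicki (2020). By Kwaśnicki and Simon (2022, Theorem 1.3 and Corollary 2.1), they are exactly the laws with $\varphi_Q=e^{\psi_Q}$ and
$$\psi_Q(z)=-\alpha z^2+i\beta z+\int_{\mathbb R}\Big(\frac{iz}{s-iz}-\frac{iz}{s}1_{\{|s|\ge1\}}\Big)\frac{\nu(s)}{s}\,ds.\tag{2}$$
Here $\alpha\ge0$, $\beta\in\mathbb R$, $s\nu(s)\ge0$, $\int\min(|s|^{-1},|s|^{-3})|\nu(s)|\,ds<\infty$, and $\nu-k$ changes sign at most once for each integer $k$. The same papers show that these laws are unimodal and infinitely divisible, and that the class is weakly closed.

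Throughout, $z=x+iy$. Since $|s-iz|\ge x$ and $|s|\le2|s-iz||z|/x$ for $x>0$, formula (2) defines a holomorphic function on $\mathbb H=\{x>0\}$, with
$$|\psi_Q(z)|\le C(1+|z|^2)|z|/x.\tag{3}$$
The *delay* of $Q$ is
$$\delta_Q(t)=\operatorname{Im}\psi_Q'(t),\qquad t>0.$$
It vanishes for symmetric laws, and shifting $Q$ by $c$ adds $c$ to it. An *interior gap* of $P$ is a nonempty bounded open interval of $P$-measure zero with positive mass on each side.

**Theorem 2.1 (Identification).** *Let $Q_1,Q_2$ be bell-shaped. Let $P_1,P_2$ be probability distributions vanishing on bounded open intervals $I_1,I_2$, where $I_2$ is an interior gap of $P_2$. Suppose that*
$$\liminf_{t\to\infty}\big|(I_1+\delta_{Q_1}(t))\cap(I_2+\delta_{Q_2}(t))\big|>0.\tag{4}$$
*If $P_1*Q_1=P_2*Q_2$, then for some $c\in\mathbb R$, $P_1$ is $P_2$ shifted by $c$ and $Q_1$ is $Q_2$ shifted by $-c$.*

For $I_1=I_2=I$, condition (4) reads $\limsup_{t\to\infty}|\delta_{Q_1}(t)-\delta_{Q_2}(t)|<|I|$.

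The proof takes four lemmas, all under the hypotheses of the theorem. Positive constants $c,C$ may change from line to line and may depend on the four laws.

Write $I_j=(a_j,b_j)$, $m=\psi_{Q_2}-\psi_{Q_1}$ and $u=\operatorname{Re}m$. Then $\varphi_{P_1}=e^m\varphi_{P_2}$ on $(0,\infty)$. By (3) and Cauchy's estimate,
$$|m'(z)|\le C|z|^3\qquad(x\ge1).\tag{5}$$
Define
$$A_j^+(z)=\int_{[b_j,\infty)}e^{izs}\,dP_j(s)\quad(y\ge0),\qquad A_j^-(z)=\int_{(-\infty,a_j]}e^{izs}\,dP_j(s)\quad(y\le0),$$
and, on $\mathbb H$,
$$G=\begin{cases}A_1^+-e^mA_2^+,&y\ge0,\\ e^mA_2^--A_1^-,&y\le0.\end{cases}$$
The two expressions agree on the real axis, so $G$ is holomorphic by Morera's theorem. Also
$$|G|\le e^{-b_1y}+e^{u-b_2y}\quad(y\ge0),\qquad |G|\le e^{-a_1y}+e^{u-a_2y}\quad(y\le0).\tag{6}$$
Exchanging the indices 1 and 2 replaces $m$ by $-m$ and $G$ by $-G^*$, where $G^*=e^{-m}G$.

We shall prove that $G=0$. Bounds on $m'$ make $G$ small, and smallness of $G$ improves the bounds on $m'$. To quantify this, put
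$$S_r=\{r\le x\le2r,\ |y|\le x\}.$$
Call $r$ *$K$-small* if there is a closed set $E\subset[r,2r]$ with $|E|\ge r/16$ such that, for each $t\in E$, one of $|G|,|G^*|$ is at most $e^{-Kr}$ throughout the disc $|z-t|\le2$.

**Lemma 2.2.** *There are $c>0$ and $N_0\ge1$ such that, for large $r$ and $N_0\le N\le4\log r$, the bound $|m'|\le e^N$ on $S_r$ implies that $r$ is $(c/N)$-small.*

*Proof.* Write $m=p+iq$, where $p(z)=\frac12\big(m(z)+\overline{m(\bar z)}\big)$. Both $p$ and $q$ are holomorphic and real on the real axis. Their derivatives are bounded by $e^N$ on the disc $|z-3r/2|\le r/2$.

Rescale this disc to the unit disc and apply Lemma A.1 to $e^Np/r$. We obtain a closed set $E\subset[23r/16,25r/16]$ with $|E|\ge r/16$ such that, for all sufficiently small $\sigma>0$,
$$|p(z)-p(t)|\le C\sigma\,(re^{-N}+|p(t)|)\qquad(t\in E,\ |z-t|\le\sigma r/N).$$

On the real axis $q'=\delta_{Q_2}-\delta_{Q_1}$, which is bounded at infinity by (4). The two-constants theorem in the two half-discs gives $\log|q'(z)|\le C+CN|y|/r$ for $|z-3r/2|\le r/4$. Cauchy's estimate then yields, for the same $t$ and $z$ as above,
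$$|q(z)-q(t)-q'(t)(z-t)|\le C\sigma^2r/N.$$

Fix $t\in E$. After exchanging the indices if necessary, $p(t)\le0$. Take $C\sigma\le1$, and $N_0$ so large that $e^{-N}\le\sigma^2/N$ for $N\ge N_0$. Then
$$u(z)=\operatorname{Re}p(z)-\operatorname{Im}q(z)\le-q'(t)y+C\sigma^2r/N.$$
Let $(a,b)=I_1\cap(I_2+q'(t))$. By (4), $b-a\ge\kappa$ for a fixed $\kappa>0$. By (6),
$$\log|G(z)|\le\log2+C\sigma^2r/N-b\max(y,0)+a\max(-y,0).$$
For $|z_0-t|\le2$, average over the circle of radius $\sigma r/(2N)$ about $z_0$. Subharmonicity gives
$$\log|G(z_0)|\le C+\big(C\sigma^2-\kappa\sigma/(2\pi)\big)r/N.$$
Fix $\sigma$ small enough to make the bracket negative, and note that $r/N\to\infty$. □

By (5), the lemma always applies with $N=4\log r$. Thus
$$2^k\text{ is }(c/k)\text{-small for all large }k.\tag{7}$$

It follows that $P_1$, too, has mass on both sides of its gap. Indeed, suppose $A_1^-=0$. On $(0,\infty)$ we then have $|A_1^+|\le\min(1,e^u)$ and $|A_2^-|=|G^*|$, so $|A_1^+A_2^-|\le\min(|G|,|G^*|)$. By (7),
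$$\int_{\mathbb R}\frac{\log|A_1^+(t)A_2^-(t)|}{1+t^2}\,dt=-\infty.$$
This is impossible, because $e^{-ib_1z}A_1^+$ and $e^{-ia_2z}A_2^-$ are nonzero bounded holomorphic functions in half-planes. The case $A_1^+=0$ is excluded in the same way.

We may now enlarge $I_1,I_2$ until their endpoints belong to the supports. This leaves $G$ unchanged and preserves (4). The four functions
$$\ell_j^\pm(y)=-\log A_j^\pm(\pm iy),\qquad y\ge0,$$
are concave and nonnegative at $0$. Their derivatives tend to $b_j$ for the sign $+$ and to $-a_j$ for the sign $-$. For each of them, $\ell(y)-y\ell'(y)=-y^2(\ell(y)/y)'$ is nonnegative, nondecreasing, and integrable against $y^{-2}$ at infinity. Summing over the four functions, put
$$\omega(r)=\log r+\sum_\ell\big(\ell(16r)-16r\,\ell'(16r)\big),\qquad\omega_k=2^{-k}\omega(2^k).$$
Then $\omega$ is increasing and
$$\sum_{k\ge1}\omega_k<\infty.\tag{8}$$
In particular $\omega(r)=o(r)$. Set $\beta^+=b_1-b_2$ and $\beta^-=a_1-a_2$, and let $\gamma$ be the absolute constant of Lemma A.2.

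**Lemma 2.3.** *There is $C_1$ with the following property. Let $r$ be large and $K$-small. Let $3\le x\le4r$ and $3\le\pm y\le4r$, and put $\lambda=\omega(r)(1+x/|y|)^\gamma$. If $Kx|y|\ge C_1r\lambda$, then*
$$|m'(z)-i\beta^\pm|\le o(1)+\frac{C_1\lambda}{\min(x,|y|)},$$
*where the term $o(1)$ depends only on $r$ and tends to zero as $r\to\infty$.*

*Proof.* Reflecting all four laws replaces $m(z)$ by $\overline{m(\bar z)}$ and $G(z)$ by $-\overline{G(\bar z)}$. We may therefore take $y>0$ and drop the superscript $+$. Put $R=16r$ and
$$B_j(z)=e^{-iz\ell_j'(R)}A_j(z),\qquad\tilde m(z)=m(z)-i\big(\ell_1'(R)-\ell_2'(R)\big)z.$$
In the strip $0\le y\le R$, concavity gives
$$|B_j(z)|\le B_j(iy)\le1,\qquad B_1(iy)B_2(iy)\ge e^{-\omega(r)}.$$

The function
$$W=B_1'B_2-B_1B_2'-\tilde m'B_1B_2$$
does not involve $e^m$. By (5) and Cauchy's estimate, $|W|\le r^C$ on the square $[1,R-1]^2$. Direct computation shows that
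$$e^{iz(\ell_1'(R)+\ell_2'(R))}W=G'A_2-G(A_2'+m'A_2)=(G^*)'A_1-G^*(A_1'-m'A_1).$$
Hence $|W|\le r^Ce^{-Kr}$ on $E+i$, where $E$ is the set in the definition of $K$-smallness. This set fills a fixed proportion of the lower side of the square, away from the corners. Its harmonic measure at a point of $[2,8r]^2$ is therefore at least $cxy/r^2$. At such points,
$$\log|W|\le C\log r-cKxy/r.$$

Lemma A.2 provides a circle about $z$, with radius comparable to $\min(x,y)$, on which $\log|B_1B_2|\ge-C\lambda$. Since $\lambda\ge\log r$, we have $|W/(B_1B_2)|\le1/r$ on this circle if $C_1$ is large.

Now $W/(B_1B_2)$ is the logarithmic derivative of $B_1e^{-\tilde m}/B_2$. So $\log|B_1|-\log|B_2|-\operatorname{Re}\tilde m$ has bounded oscillation on the circle. As $-C\lambda\le\log|B_j|\le0$ there, the harmonic function $\operatorname{Re}\tilde m$ oscillates by at most $C\lambda$. Its gradient at the centre is thus at most $C\lambda/\min(x,y)$. Finally, $\ell_1'(R)-\ell_2'(R)\to\beta^+$. □

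Given $N_1\ge N_0$, call an integer $k$ *tame* if $|m'|\le e^{N_1}$ on $S_{2^k}$. A long run of tame integers makes $G$ very small.

**Lemma 2.4.** *For each $N_1\ge N_0$ there are $c,k_0,l_0>0$ with the following property. If $k\ge k_0$, $l\ge l_0$, and $k,\dots,k+l$ are tame, then, with $r=2^k$, one of $|G|,|G^*|$ is at most $e^{-clr}$ at all points within distance 2 of $[4r,8r]$.*

*Proof.* We may assume $u(r)\le0$. Constants may depend on $N_1$, and $o(\cdot)$ refers to $k\to\infty$, uniformly in $l$.

By Lemma 2.2, each $s=2^j$ with $k\le j\le k+l$ is $c$-small. Lemma 2.3 gives $C_2\ge1$ such that
$$|m'(z)-i\beta^\pm|\le o(1)+C\omega(s)/x\qquad(s\le\pm y\le2s,\ C_2\omega(s)\le x\le|y|).\tag{9}$$
Let
$$\Omega=\{z:\ r\le\max(x,|y|)\le2^lr,\ x\ge C_2\omega(|z|)\}.$$
We claim that
$$u(z)+\beta^\pm y\le C(r+x)+o(|y|)\qquad(z\in\Omega,\ \pm y\ge0).$$
For $|y|\le x$ this follows from tameness. For $y>x$, integrate $m'-i\beta^+$ along the polygon $r,\ r+ir,\ y+iy,\ z$. The first side contributes $O(r)$. By (9), the second contributes $o(y)$, and the third at most $o(y)+C\omega(s)\log(2s/\omega(s))=o(y)$, where $s\le y\le2s$. The case $y<-x$ is the same.

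Put $\eta=|I_1|/4$. By the claim and (6), the subharmonic function $V=\log|G|+\frac12(a_1+b_1)y$ satisfies
$$V(z)\le C(r+x)-\eta|y|\qquad(z\in\Omega).\tag{10}$$

We transfer (10) to the half-disc $\mathbb D_T=\{\operatorname{Re}w\ge0,\ |w|\le T\}$, with $T=2^{l-1}r$, by the map
$$\Psi(w)=r+w+49C_2\sum_{j\ge k}\omega(2^j)\frac{w}{2^j+w}.$$
The $j$th summand has nonnegative real part and modulus at most $\omega_j|w|$. By (8), $\Psi(w)=r+w+o(|w|)$. Also $\operatorname{Re}\Psi\ge r$.

Moreover $\operatorname{Re}\Psi\ge C_2\omega(|\Psi|)$. For $|w|\le r$ this follows from $\omega(3r)=o(r)$. For $|w|>r$, choose $j$ with $3|w|\le2^j<6|w|$. Then $|\Psi(w)|\le2^j$ and
$$\operatorname{Re}\frac w{2^j+w}\ge\frac{|w|^2}{(2^j+|w|)^2}\ge\frac1{49},$$
which proves the inequality. Thus $\Psi(\mathbb D_T)\subset\Omega$, and (10) gives
$$V(\Psi(w))\le C(r+\operatorname{Re}w)-\tfrac\eta2|\operatorname{Im}w|.$$

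The harmonic function
$$\operatorname{Re}\big(w\log(w/T)\big)=\operatorname{Re}w\,\log(|w|/T)-\operatorname{Im}w\,\arg w$$
is at least $-\frac\pi2|\operatorname{Im}w|$ on the boundary of $\mathbb D_T$. By the maximum principle,
$$V(\Psi(w))\le C(r+\operatorname{Re}w)-\frac\eta\pi\operatorname{Re}w\,\log\frac T{|w|}.$$
If $z$ is within distance 2 of $[4r,8r]$, Rouché's theorem gives $w$ with $\Psi(w)=z$ and $|w-(z-r)|<r$. Then $\operatorname{Re}w\ge r$ and $|w|\le9r$. Hence $\log|G(z)|\le Cr-clr$, and the assertion follows for $l_0$ large. □

The last lemma carries the bound of Lemma 2.3 across the real axis.

**Lemma 2.5.** *There is $C_3$, not depending on $N_1$, such that the following holds for large $k$. If $2^{k+3}$ is $K$-small with $K\ge\omega_{k+3}(\log k)^{2\gamma+3}$, then $|m'|\le C_3$ on $S_{2^k}$.*

*Proof.* Put $r=2^k$ and $\theta=(\log k)^{-2}$. Lemma 2.3 at scale $8r$ applies whenever $r/4\le x\le4r$ and $\theta r\le|y|\le4r$. It gives
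$$|m'(z)|\le C(r/|y|)^{\gamma+1}.\tag{11}$$
Consider the remaining rectangle $r/4\le x\le4r$, $|y|\le\theta r$. On its short sides, $\log|m'|\le Ck$ by (5). Seen from points with $r/2\le x\le3r$, these sides have harmonic measure at most $Ce^{-c/\theta}=o(1/k)$. By the two-constants theorem, (11) therefore holds, with a larger constant, on all of $[r/2,3r]\times[-4r,4r]$.

The mean of $\log(r/|y|)$ over any circle of radius $r/2$ is bounded above by an absolute constant. The sub-mean value inequality for $\log|m'|$ completes the proof. □

*Proof of Theorem 2.1.* We first show that all large integers are tame, for a suitable $N_1$.

By (7) and Lemma 2.3, there are $c_4>0$ and $C_4\ge1$ such that $|m'|\le C_4$ on the two slanted sides of $S_{2^k}$ whenever $k$ is large and $\omega_k\le c_4/k$. Call $k$ *exceptional* if $\omega_k>c_4/k$.

Suppose that $k$ is large and that no exceptional integer lies within distance $1+\log_2k$ of it. Then $|m'|\le C_4$ on the slanted sides of the trapezoid $\{|y|\le x,\ 2^k/k\le x\le2^kk\}$. Its two ends have harmonic measure $O(k^{-2})$ from $S_{2^k}$, and $\log|m'|\le Ck$ on them. Hence $|m'|\le2C_4$ on $S_{2^k}$. Fix $N_1\ge N_0$ with $e^{N_1}\ge\max(C_3,2C_4)$. Every such $k$ is then tame.

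Put $\gamma_1=2\gamma+4$. Lemmas 2.4 and 2.5 give a fixed $k_*$ such that, for $k\ge k_*$,
$$k+1,\dots,k+1+l\text{ tame and }l\ge\max\{l_0,\ \omega_{k+3}(\log k)^{\gamma_1}\}\ \Longrightarrow\ k\text{ tame}.\tag{12}$$

By (8) and the divergence of the harmonic series, there is a sequence of powers of two $J\to\infty$ along which $\sum_{J\le k<2J}\omega_k=o(1/\log J)$. For these $J$, the interval $[J,2J)$ contains $o(J/\log J)$ exceptional integers. Also, only $O((\log J)^{\gamma_1})$ integers $j$ satisfy $\omega_j>(\log2J)^{-\gamma_1}$. We can thus choose $k_1\in[5J/4,7J/4]$ at distance more than $3\log_2J$ from the integers of the first kind and more than $\sqrt J$ from those of the second.

The integers $k_1,\dots,k_1+l_0$ are tame. Apply (12) successively to $k=k_1-1,k_1-2,\dots,k_*$, with $l=k_1+l_0-k-1$. As long as $|k+3-k_1|\le\sqrt J$, its hypothesis holds because $\omega_{k+3}(\log k)^{\gamma_1}\le1$. Afterwards it holds because $l\ge\sqrt J$. Since $J$ is arbitrarily large, every $k\ge k_*$ is tame.

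Letting $l\to\infty$ in Lemma 2.4 shows that $G$ vanishes on an interval. Hence $G=0$, that is, $A_1^\pm=e^mA_2^\pm$ in the respective quadrants.

The quotient $A_1^+/A_2^+$ is meromorphic in the upper half-plane. It has no zero or pole in the first quadrant, where it equals $e^m$. It has none in the second, since $A_j^+(-\bar z)=\overline{A_j^+(z)}$. It has none on the imaginary axis, where both functions are positive. The same holds for $A_1^-/A_2^-$ in the lower half-plane. Thus $e^m$ extends to a zero-free holomorphic function on $\mathbb C\setminus\{0\}$. This function and its reciprocal are bounded near $0$, because all $A_j^\pm(0)$ are positive.

Consequently $m$ extends to an entire function with $m(0)=0$ and $m(-\bar z)=\overline{m(z)}$. By (3), the mean of $\log^+|m|$ over $|z|=r$ is $O(\log r)$, so $m$ is a polynomial. Finally, $m(iy)=\ell_2^+(y)-\ell_1^+(y)$ is real and $O(y)$. Therefore $m(z)=icz$ with $c$ real. □

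Let $\mathcal B_0$ be the class of bell-shaped laws whose delay tends to zero at infinity.

**Corollary 2.6.** *Model (1) is identifiable if $Q\in\mathcal B_0$ and a given point belongs to an interior gap of $P$. If no such point is given, $P^Y$ has at most countably many decompositions in which $Q\in\mathcal B_0$ and $P$ has an interior gap.*

*Proof.* If interior gaps of two decompositions intersect, then (4) holds. The shift is zero because both delays tend to zero. Distinct decompositions therefore have disjoint interior gaps. □

**Remark 2.7.** Differentiating (2) gives
$$\delta_Q(t)=\beta+\int_0^\infty\Big(\frac{s^2-t^2}{(s^2+t^2)^2}-\frac{1_{\{s\ge1\}}}{s^2}\Big)\big(\nu(s)+\nu(-s)\big)\,ds.$$
If $\int_1^\infty|\nu(s)+\nu(-s)|s^{-2}\,ds<\infty$, the delay converges, and a shift of $Q$ belongs to $\mathcal B_0$. This covers all symmetric bell-shaped laws. Since
$$-\log|\varphi_Q(t)|\ge\int\frac{t^2}{s^2+t^2}\frac{\nu(s)}s\,ds,$$
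it also covers all bell-shaped laws with $\int_1^\infty t^{-2}\log|\varphi_Q(t)|\,dt>-\infty$. Among these are the ordinary smooth ones (with $|\varphi_Q|$ bounded below by a power of $t$), those carried by a half-line, and all stable laws of index below one. Adding an independent centred normal variable preserves both the bell shape and the delay.

**Remark 2.8.** The threshold in Theorem 2.1 is sharp. Let $f$ be a density proportional to $e^{-g}$, where $g$ is continuous and even, $g'=1$ on $(0,L)$ and $g'=1/2$ on $(L,\infty)$. Let $Q_1$ be the standard exponential law and $Q_2$ its reflection. The densities $f+f'$ and $f-f'$ define laws $P_1,P_2$, and both $P_1*Q_1$ and $P_2*Q_2$ have density $f$. The errors lie in $\mathcal B_0$, and the interior gaps $(0,L)$ and $(-L,0)$ touch. So some information on the location of the gap is needed. After shifting, the two decompositions share a gap of length $L$, and their delays differ by exactly $L$ in the limit.

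Mass on both sides is also needed, since an exponential error can be absorbed into a positive $X$. Nor can bell shape be weakened to unimodality, since a narrow uniform error can be absorbed into $X$ without closing its gap.

## 3. Estimation

Let $Y_1,\dots,Y_n$ be an i.i.d. sample from (1), with empirical distribution $\widehat P^Y_n$.

### 3.1. Minimum distance estimation

We use the contrast of Schwarz and Van Bellegem (2010), which goes back to Neumann (2007), with a particular weight:
$$\rho(P,P')=\int_{\mathbb R}|\varphi_P(t)-\varphi_{P'}(t)|\,h(t)\,dt,\qquad h(t)=(1+|t|)^{-3}.$$
This distance metrizes weak convergence of probability distributions.

**Definition 3.1.** *A minimum distance estimator on a class $\mathcal M$ of pairs of laws is a measurable $(\widehat P_n,\widehat Q_n)\in\mathcal M$ such that*
$$\rho(\widehat P_n*\widehat Q_n,\widehat P_n^Y)\le\inf_{(P',Q')\in\mathcal M}\rho(P'*Q',\widehat P_n^Y)+1/n.$$

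Such an estimator can be selected from a countable dense subclass. If the true pair lies in $\mathcal M$, then
$$\rho(\widehat P_n*\widehat Q_n,P^Y)\le2\rho(\widehat P_n^Y,P^Y)+1/n.\tag{13}$$
The right side tends to zero almost surely and has expectation at most $3/\sqrt n$.

### 3.2. Consistency

Fix a bounded open interval $I$, a number $t_0>0$ and a continuous function $d\ge0$ on $[t_0,\infty)$. Let $\mathcal M(I,d)$ consist of the pairs with $P(I)=0$, $Q$ bell-shaped, and $|\delta_Q|\le d$ on $[t_0,\infty)$.

**Theorem 3.2 (Consistency).** *Consider either of the following settings:*

*(a) $d(t)\to0$ and $\mathcal M=\mathcal M(I,d)$;*

*(b) $\limsup_{t\to\infty}d(t)<|I|/2$, and $\mathcal M$ consists of the pairs in $\mathcal M(I,d)$ for which $Q$ has median zero.*

*If $(P,Q)\in\mathcal M$ and $I$ is an interior gap of $P$, then every minimum distance estimator on $\mathcal M$ satisfies $\widehat P_n\to P$ and $\widehat Q_n\to Q$ weakly, almost surely.*

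*Proof.* By (13), we may fix an outcome for which $\widehat P_n*\widehat Q_n\to P^Y$. The factors of a tight sequence of convolutions become tight after opposite shifts $\pm c_n$ (Parthasarathy (1967, Theorem III.2.2)).

Along any subsequence on which the shifted $\widehat Q_n$ converge, the limit is bell-shaped. Its characteristic function has no real zeros, so the continuous logarithms converge locally uniformly. In particular, the integrals of the shifted delays over $[t_0,t_0+1]$ converge. The unshifted integrals are bounded by $\int_{t_0}^{t_0+1}d$. Hence $(c_n)$ is bounded, and $(\widehat P_n)$ and $(\widehat Q_n)$ are themselves tight.

Let $(P',Q')$ be a limit point. Then $P'*Q'=P*Q$, and $P'(I)=0$ because $I$ is open. The bound on the delay passes to the limit in integrated form, and then pointwise by continuity. The median condition is also preserved.

By Theorem 2.1, $(P',Q')$ differs from $(P,Q)$ by a shift. In case (a) the shift is zero because both delays tend to zero. In case (b) it is zero because a unimodal law has a unique median. □

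### 3.3. Rate of convergence

For $L\ge2$, let $\mathcal M_L$ be the following class of pairs. The law $P$ vanishes on $(-1,1)$, has mass at least $1/L$ on each side, and has first absolute moment at most $L$. The law $Q$ is bell-shaped, with
$$\psi_Q(z)=\int\Big(\frac1{s-iz}-\frac1s\Big)\nu(s)\,ds,\qquad|\nu|\le L,\qquad\int\frac{|\nu(s)|}{s^2}\,ds\le L.\tag{14}$$
These errors are ordinary smooth, have a finite mean and belong to $\mathcal B_0$. Examples, for $L$ large enough, are gamma laws, differences of independent gamma variables, and two-sided mixtures of exponential laws with finite mean.

**Theorem 3.3 (Minimax rate).** *There is an absolute constant $L_0$ such that, for $L\ge L_0$ and large $n$, with $\xi_n=\log\log n$,*
$$\frac{c}{\xi_n\log\xi_n}\le\inf_{\widetilde P_n}\sup_{\mathcal M_L}\mathbf E\,\rho(\widetilde P_n,P)\le\sup_{\mathcal M_L}\mathbf E\big[\rho(\widehat P_n,P)+\rho(\widehat Q_n,Q)\big]\le\frac{C\log\xi_n}{\xi_n}.$$
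*The infimum is over all estimators, $(\widehat P_n,\widehat Q_n)$ is any minimum distance estimator on $\mathcal M_L$, and $c,C>0$ depend only on $L$.*

The upper bound rests on a quantitative form of identification. In this subsection constants depend only on $L$.

**Lemma 3.4.** *If two pairs in $\mathcal M_L$ satisfy $\rho(P_1*Q_1,P_2*Q_2)\le\exp(-2e^\xi)$ with $\xi$ large, then $\rho(P_1,P_2)+\rho(Q_1,Q_2)\le C\xi^{-1}\log\xi$.*

*Proof.* By (14), $|\psi_{Q_j}'|\le L$ on the real axis and $|\psi_{Q_j}'(z)|\le\pi L/x$ on $\mathbb H$. Integrating along the polygon $0,\ |z|,\ |z|+iy,\ z$ gives
$$|\psi_{Q_j}(z)|\le C\log(2+|z|+1/x).\tag{15}$$
With $A_j^\pm$ and $m$ as in Section 2, put $H^\pm=\varphi_{Q_1}A_1^\pm-\varphi_{Q_2}A_2^\pm$. On the real line these functions are $C$-Lipschitz, and $\Delta=H^++H^-$ is the difference of the two observable characteristic functions. Let
$$D(z)=\frac{(1+z)^3}{2\pi i}\int_0^\infty\frac{\Delta(t)h(t)}{t-z}\,dt.$$
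The function $\Delta h1_{(0,\infty)}$ is $C$-Lipschitz and has $L^1$ norm at most $\exp(-2e^\xi)$. It is therefore bounded by $C\exp(-e^\xi)$. Splitting the integral at $|t-x|=\exp(-e^\xi)$ gives $|D(z)|\le C|1+z|^3\exp(-e^\xi)$.

By Plemelj's formula, the function $F$ equal to $\pm H^\pm-D$ for $\pm y>0$ extends holomorphically to $\mathbb H$. By (15),
$$|F(z)|\le(\xi|1+z|)^C\exp\big(-\min(|y|,e^\xi)\big)\qquad(x\ge1/\xi).$$
Apply Poisson's inequality to $F/(1+z)^C$ in this half-plane. For $|z|\le\xi$ and $x\ge2/\xi$, the Poisson kernel at height $s\in[2\xi,e^\xi]$ is at least $cx/s^2$. Thus
$$|H^\pm(z)|\le\xi^Ce^{-c\xi x}\qquad(|z|\le\xi,\ x\ge2/\xi,\ \pm y\ge0).\tag{16}$$
Put $\tau=C\xi^{-1}\log\xi$ with $C$ large. By (16) and the Lipschitz bound,
$$|H^\pm(t)|\le C\tau1_{\{|t|\le\tau\}}+\xi^{-2}\qquad(-1\le t\le1).\tag{17}$$

Next let $x_1=1/(2L^2)$. Conditionally on either side of the gap, the mean of $|X|$ is at most $L^2$, and tilting by $e^{-|y||X|}$ decreases it. Hence, for $|x|\le x_1$ and $\pm y\ge0$,
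$$|A_j^\pm(z)/A_j^\pm(iy)-1|\le\tfrac12,\qquad A_j^\pm(iy)\ge L^{-1}e^{-L^2|y|}.$$
So $m^\pm=\log A_1^\pm-\log A_2^\pm$, with principal logarithms, is $C$-Lipschitz and $O(1+|y|)$ in its half-strip.

Extend $m$ by $m(-\bar z)=\overline{m(z)}$. We have $e^{m^\pm-m}-1=H^\pm/(\varphi_{Q_2}A_2^\pm)$, and $m^\pm-m$ is real at $0$. By continuity and (15)–(17):

- $|m^\pm-m|\le C|H^\pm|$ on $[-x_1,x_1]$;
- $|m^\pm-m|\le\xi^{-2}$ for $|x|\in\{x_1/2,x_1\}$ and $0\le\pm y\le T$, where $T=c\xi$ with $c$ small.

Fix $|t|\le T/2$, and choose $x_0\in\{x_1/2,x_1\}$ at distance at least $x_1/4$ from $|t|$. Cut $[-T,T]^2$ into four rectangles, and define $f=m$ for $|x|>x_0$ and $f=m^\pm$ for $|x|<x_0$, $\pm y>0$. Add the Cauchy formulas for the four rectangles, with kernel
$$\frac1{\zeta-t-i\tau}-\frac1{\zeta-i\tau}.$$
The sum is $f(t+i\tau)-f(i\tau)$.

On the outer boundary the kernel is $O(|t|/T^2)$ and $\int|f|\le CT\log T$. The vertical cuts contribute $O(T\xi^{-2})$. On the horizontal cut the kernel is at most $2/\tau$, so by (17) this cut contributes $O(\tau)$. Since $f(i\tau)=O(\tau)$ and $f(t+i\tau)=m(t)+O(\tau)$, we obtain
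$$|m(t)|\le C(1+|t|)\tau\qquad(|t|\le T/2).$$
For these $t$ we have $|\varphi_{Q_1}-\varphi_{Q_2}|\le|m|$. The identity $\varphi_{P_1}=e^m\varphi_{P_2}+\Delta/\varphi_{Q_1}$ gives $|\varphi_{P_1}-\varphi_{P_2}|\le C|m|+\xi^C|\Delta|$. Integrate against $h$. The range $|t|>T/2$ adds $O(\xi^{-2})$. □

*Proof of Theorem 3.3.* By (13) and Markov's inequality, Lemma 3.4 applies to the estimator and the true pair with $e^\xi=\frac18\log n$, outside an event of probability $3n^{-1/4}$. Since $\rho\le2$, the upper bound follows.

For the lower bound, put $e^\xi=4\log n$ and $\sigma=c_0/\log\xi$, where $c_0$ is a small absolute constant. We construct two pairs that the sample cannot distinguish.

*The signals.* Let
$$w(v)=(1+|v|)^{-3}+\frac1{\log\xi}\min\{(1+|v|)^{-2},\ \xi(1+|v|)^{-3}\}.$$
Then $\int(1+|v|)w(v)\,dv\le C$. Also $w*w\le Cw$, because $w$ decreases in $|v|$ and $w(v/2)\le8w(v)$.

Let $P_2$ have density $f$ proportional to $w1_{\{|v|\ge1\}}$, and put $\Lambda(s)=\int_1^\infty e^{-sv}f(v)\,dv$. We have $\Lambda(0)=1/2$, $\Lambda(s)\ge ce^{-5s/4}$ and $|\Lambda'|\le C\Lambda$. Define an odd function $\mu$ and an even function $k$ by
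$$\mu(s)=\frac{\sigma s}{\Lambda(s)}\operatorname{Im}\big(\Gamma(1+is)e^{-i\xi s}\big)\quad(s>0),\qquad k(v)=\int_0^\infty e^{-s|v|}\mu(s)\,ds.$$
The function $\Gamma(1+is)$ and its first two derivatives are $O(e^{-3|s|/2})$. Hence
$$|\mu(s)|\le C\sigma\min(\xi s^2,|s|)e^{-|s|/4},\qquad|\mu'|\le C\sigma\xi,\qquad|k|\le Cc_0w.\tag{18}$$
For small $c_0$, the function $\tilde f=(1-\int k)f+k*f$ has integral one and lies between $f/2$ and $2f$ outside the gap. Inside the gap,
$$\tilde f(v)=\sigma\operatorname{Im}\int_{\mathbb R}s\,\Gamma(1+is)e^{-i\xi s-sv}\,ds.$$
Mellin inversion gives
$$\int_{\mathbb R}\Gamma(1+is)e^{-i\xi s-sv}\,ds=2\pi e^{\xi-iv}\exp(-e^{\xi-iv})\qquad(|v|<\pi/2).$$
Differentiating in $v$ and using $\cos1>1/2$, we find $|\tilde f|\le n^{-2}$ on $(-1,1)$. Let $P_1$ have density proportional to $\tilde f1_{\{|v|\ge1\}}$. This density is within $Cn^{-2}$ of $\tilde f$ in $L^1$.

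*The errors.* For $t>0$, the Fourier transform of $\tilde f$ is $M(it)\varphi_{P_2}(t)$, where
$$M(\zeta)=1+\int\Big(\frac1{s-\zeta}-\frac1s\Big)\mu(s)\,ds\qquad(\operatorname{Im}\zeta>0).$$
Split the Cauchy integral at $|s-\operatorname{Re}\zeta|=1/\xi$ and use (18). This gives $|M-1|\le C\sigma\log\xi\le1/2$.

With $M_\infty=1-\int\mu(s)s^{-1}ds$, the function $M-M_\infty$ is in the Hardy space $H^2$, and hence so is $\log(M/M_\infty)$. The latter is therefore the Cauchy integral of $\chi(s)=\pi^{-1}\arg M(s+i0)$. Since $\operatorname{Im}M(s+i0)=\pi\mu(s)$, we have $|\chi|\le2|\mu|$. As $M(it)\to1$ when $t\downarrow0$,
$$\log M(\zeta)=\int\Big(\frac1{s-\zeta}-\frac1s\Big)\chi(s)\,ds.$$
Put $\nu_2=\chi1_{\{s\chi>0\}}$ and $\nu_1=-\chi1_{\{s\chi<0\}}$. Then $s\nu_j\ge0$, $|\nu_j|<1$ and $\int|\nu_j|s^{-2}ds\le Cc_0$. By (2), formula (14) defines bell-shaped laws $Q_1,Q_2$, and $\varphi_{Q_2}(t)=M(it)\varphi_{Q_1}(t)$.

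Both pairs belong to $\mathcal M_{L_0}$ for an absolute $L_0$. Since $P_2*Q_2=\tilde f*Q_1$, the laws of the two samples are within $C/n$ in total variation.

*The separation.* The first moment of $P_2$ is bounded, so $|\varphi_{P_2}|\ge1/2$ on a fixed interval $[t_1,2t_1]$ with $t_1>0$. There,
$$M(it)-1=-\sigma\operatorname{Im}\int_0^\infty g_t(s)e^{-i\xi s}\,ds,\qquad g_t(s)=\frac{2t^2\,\Gamma(1+is)}{(s^2+t^2)\Lambda(s)}.$$
We have $g_t(0)=4$ and $|g_t'(0)|+\int_0^\infty|g_t''|\le C$, because $\int_0^1\Lambda''\le C$ and $0\le\Lambda''\le C\Lambda$ on $[1,\infty)$. Two integrations by parts give
$$M(it)-1=4\sigma/\xi+O(\sigma/\xi^2).$$
Hence $\rho(P_1,P_2)\ge c\sigma/\xi$. Le Cam's two-point inequality completes the proof. □

## 4. Conclusion

The gap condition of Schwarz and Van Bellegem was introduced to find the variance of a normal error. An interior gap at a known place determines an entire bell-shaped error law, symmetric or not, as long as the candidate delays differ asymptotically by less than its length. The same type of estimator remains consistent.

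This generality has a price. Unlike in the normal case, some information on the position of the gap is needed, and on $\mathcal M_L$ the best uniform rate is only iterated logarithmic.

Several questions remain open. Corollary 2.6 and Theorem 3.2 do not cover errors with unbounded delay, such as skewed stable laws of index in $[1,2)$. We have not determined the rate for supersmooth errors, and the bounds of Theorem 3.3 differ by $(\log\log\log n)^2$. We have also not addressed the computation of the estimator.

## A. Technical lemmas

In this appendix all constants are absolute.

**Lemma A.1.** *Let $f$ be holomorphic on the closed unit disc and real on $[-1,1]$, with $|f'|\le e^{2N}$ and $N\ge1$. There is a closed set $E\subset[-1/8,1/8]$ with $|E|\ge1/8$ such that*
$$|f(z)-f(t)|\le CN|z-t|\,(1+|f(t)|)\qquad\big(t\in E,\ |z-t|\le1/(CN)\big).$$

*Proof.* The function $g=f+i$ has no real zeros, and $|g|\le e^{3N}|g(0)|$. By Jensen's formula it has $n\le CN$ zeros $z_k$ in $|z|\le1/2$. Put $S(z)=\sum(z-z_k)^{-1}$. Landau's lemma (Titchmarsh (1986, §3.9, Lemma $\alpha$)) gives $|g'/g-S|\le CN$ for $|z|\le1/4$.

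We use the Boole–Loomis inequality $|\{t\in\mathbb R:|S(t)|\ge\lambda\}|\le4\pi n/\lambda$. To verify it, suppose first that all $z_k$ lie below the real axis. Then $v=\operatorname{Re}\big(iS/(\lambda+iS)\big)$ is harmonic above the axis, takes values in $[0,1]$, and is at least $1/2$ where $|S|\ge\lambda$. Moreover $\int v(t)\,dt=\lim_{y\to\infty}\pi yv(iy)=\pi n/\lambda$. In general, split $S$ into two such sums.

Remove the intervals $|t-\operatorname{Re}z_k|<c/N$, with $c$ small. The integral of $\sum|t-z_k|^{-2}$ over the rest of the line is at most $CN^2$. Hence, for $C$ large, the inequalities
$$|S(t)|\le CN,\qquad\sum|t-z_k|^{-2}\le(CN)^2$$
hold on a closed set $E\subset[-1/8,1/8]$ of measure at least $1/8$.

For $t\in E$ and $|z-t|\le1/(2CN)$ we have $|z-z_k|\ge|t-z_k|/2$. So $|S(z)-S(t)|\le CN$, and $g'/g=O(N)$ on this disc. Integrate $g'/g$ from $t$ to $z$ and use $|g(t)|\le1+|f(t)|$. □

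**Lemma A.2.** *There is $\gamma>0$ with the following property. Let $F$ be holomorphic in the strip $0<y<R$, with $|F|\le1$ and $|F(iy)|\ge e^{-\omega}$ for $0<y<R$. Let $z_0=x_0+iy_0$ with $0<x_0,y_0\le R/4$, and put $d=\min(x_0,y_0)$. On some circle about $z_0$ with radius in $[d/20,d/10]$,*
$$\log|F|\ge-C\omega(1+x_0/y_0)^\gamma.$$

*Proof.* Consider a disc of radius $s$ in the strip. By the three circles theorem, if $\max|F|\ge e^{-\lambda}$ on the concentric disc of radius $s/2$, then $\max|F|\ge e^{-C\lambda}$ on the concentric disc of radius $s/100$.

Start at $i\max(x_0,y_0)$ and move to the abscissa $x_0$ in four equal steps, using discs of radius $x_0$. If $x_0>y_0$, then descend to $z_0$. At each step reduce the height by at most one quarter, and use the height as radius. This takes $O(1+\log(1+x_0/y_0))$ steps in all. It yields a point $z_1$ with $|z_1-z_0|\le d/100$ and $\log|F(z_1)|\ge-C\omega(1+x_0/y_0)^\gamma$.

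We have $|F|\le1$ on $|z-z_1|\le2e\,d/8$. By Cartan's minimum modulus theorem (Levin (1996, Lecture 11)), $\log|F|\ge C\log|F(z_1)|$ on $|z-z_1|\le d/8$, outside discs whose diameters sum to less than $d/20$. Some circle of the required kind avoids these discs. □
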